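# The worst-case error of sub-cluster approximation for generalized discriminant analysis on undersampled problems with many classes

Claude

*Autonomous unpublished manuscript*

**Abstract**

Ye, Janardan, Park and Park proposed to accelerate generalized discriminant analysis by replacing each class with the centroids of its K-Means sub-clusters. We study how far this approximation can be improved. Consider $n$ affinely independent points in $k$ classes, whose total scatter matrix has condition number at most $\kappa$ on its range. The error is the value of their criterion per reduced dimension, which is zero for the exact algorithm. With $M\le n-k+1$ optimal K-Means sub-clusters, the worst-case error is exactly $(\kappa-1)^2/(4\kappa)$, the same as with one centroid per class.

For the best choice of exactly $M$ sub-clusters, we prove that the error is at most
$$\frac{\beta(\kappa-1)^2}{4\,(1+\beta(\kappa-1))},\qquad \beta=\frac{n-M}{n-k}.$$
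This bound is asymptotically attained when $\kappa$ is fixed, $\beta$ is bounded away from zero, and $\log M\ll k\ll n$. In the same range, we determine the worst-case error when fewer than $M$ sub-clusters may be used, and when any transformation in the span of the centroids is allowed. In particular, $o(n)$ centroids then give no asymptotic gain over the class centroids.

**Keywords:** Clustering, dimension reduction, linear discriminant analysis, lower bounds, random spanning forests.

## 1 Introduction

In text classification and related applications, the number of features often exceeds the number of samples. The scatter matrices of linear discriminant analysis (LDA) are then singular. Howland, Jeon and Park [5] treated this case with the generalized singular value decomposition (GSVD). Ye, Janardan, Park and Park [12] showed that the resulting transformation minimizes
$$F_1(G)=\operatorname{trace}\big((G^TS_bG)^+\,G^TS_wG\big)$$
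under a rank constraint, where $S_b$ and $S_w$ are the between-class and within-class scatter matrices.

To lower the cost of the GSVD, the same authors divide each class into sub-clusters by K-Means and compute $S_w$ from the sub-cluster centroids. This works well on their text collections, which have four to seven classes, but no error bound is given. One could try to improve the method by using more sub-clusters, by choosing them differently, or by making better use of their centroids. We ask how much each of these changes can achieve.

The closest earlier work on centroid summaries concerns the covariance matrix itself. Boedihardjo, Strohmer and Vershynin [3] and Jain, Sah and Sawhney [6] showed that, for data in the unit ball, the best $M$ centroids lose covariance of order $1/\sqrt{\log M}$ in the Frobenius norm in the worst case. This does not determine the error of a discriminant, which depends on a few directions only.

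Other kinds of compression have been analyzed as well. Lapanowski and Gaynanova [8] bound the error of LDA after random compression of a large sample. Hanneke et al. [4] and Zhang [13] find exact worst-case ratios for least squares on an optimally chosen weighted subset. Those ratios are infinite when fewer points than dimensions are kept, which is the situation considered here. Bickel and Levina [2] used the condition number and the Kantorovich inequality to measure the cost of ignoring correlations in LDA. Our constant $(\kappa-1)^2/(4\kappa)$ for one centroid per class is of that classical type.

In this paper, we determine how that constant changes when more centroids are kept. We know of no earlier matching bounds for this problem. The upper bounds use the expectation formula of Mutný, Dereziński and Krause [10] for determinantal sampling. We apply it to pairs of points, so that the sample is a forest whose components are the sub-clusters. Averaging over the components of a random forest [1] was used for graph smoothing by Pilavci et al. [11], and their formula covers the case $\Sigma=I$ of Lemma 4.2(1). The lower bounds use a data set that is hard for all sub-clusterings at once.

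All results concern affinely independent data with condition number at most $\kappa$. They are the following:

1. The exact worst-case error of the algorithm of [12] with optimal K-Means sub-clusters, for $M\le n-k+1$ (Theorem 3.1).
2. Upper bounds for the best sub-clustering, valid for all class sizes (Proposition 4.1).
3. Bounds for three strengthened versions of the algorithm, which match asymptotically when $\kappa$ is fixed, $\beta$ is bounded away from zero, and $\log M\ll k\ll n$ (Theorem 4.1).
4. An extension of the lower bound to linear summaries described by $o(k)$ bits per point (Corollary 4.1), and a proof that logarithmically many classes are needed for these lower bounds when $M$ is proportional to $n$ (Proposition 4.2).

Section 2 reviews the approximation algorithm and derives formulas for its error. Section 3 treats K-Means, and Section 4 treats the best sub-clustering. The results are compared in Section 5, and Section 6 concludes.

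## 2 Discriminant analysis with sub-cluster centroids

Let the columns of $A\in R^{m\times n}$, $m\ge n$, be divided into $k\ge2$ classes of fixed sizes $n_1,\dots,n_k$. Let $c$ be the global centroid, $\mathbf 1$ the all-ones vector, and $\bar A=A-c\mathbf 1^T$. For $\kappa>1$, let $\mathcal D_\kappa$ be the set of those $A$ for which the total scatter matrix $\bar A\bar A^T$ has rank $n-1$ and the ratio of its extreme nonzero eigenvalues is at most $\kappa$.

Throughout, $k\le M<n$, logarithms are natural unless a base is shown, and
$$q=k-1,\qquad N=n-k,\qquad J=n-M,\qquad \beta=J/N,\qquad \tau=\kappa-1 .$$

### 2.1 The approximation algorithm

Write $\mathcal H=\mathbf 1^\perp\subset R^n$ as the orthogonal sum $\mathcal Y\oplus\mathcal W$. The vectors in $\mathcal Y$ are constant on each class, and those in $\mathcal W$ sum to zero on each class. The dimensions are $q$ and $N$. Let $Y=[y_1,\dots,y_q]$ be an orthonormal basis of $\mathcal Y$, and let $P$ be the orthogonal projector onto $\mathcal W$. Then
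$$S_b=\bar AYY^T\bar A^T,\qquad S_w=\bar AP\bar A^T .$$

A *sub-clustering* $\pi$ is a partition of the points that refines the classes, and $|\pi|$ is its number of parts. Let $\mathcal N_\pi\subset\mathcal W$ consist of the vectors that sum to zero on each part. Its orthogonal projector $Q_\pi$ has rank $n-|\pi|$. The sub-cluster centroids, taken relative to $c$, span
$$\mathcal C_\pi=\bar A\,(\mathcal H\cap\mathcal N_\pi^\perp).$$

The approximation algorithm [12, Algorithm 2] replaces $S_w$ by
$$\tilde S_w=\bar A(P-Q_\pi)\bar A^T$$
and returns the first $q$ generalized singular vectors, which form a matrix $G_\pi$. For $A\in\mathcal D_\kappa$, the ranks of $S_b+\tilde S_w$ and $\tilde S_w$ are $|\pi|-1$ and $|\pi|-k$. Equations (11) and (12) of [12] therefore give
$$G_\pi^TS_bG_\pi=I_q,\qquad G_\pi^T\tilde S_wG_\pi=0. \tag{1}$$
The GSVD leaves the components orthogonal to $\mathcal C_\pi$ undetermined. We take them to be zero, as does the implementation in [5], to which [12] refers.

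We measure two errors, both on the full data:
$$f(A,\pi)=\frac{F_1(G_\pi)}{q},\qquad g(A,\pi)=\min_G\frac{F_1(G)}{q}.$$
The minimum is over all $G$ with columns in $\mathcal C_\pi$ and $\operatorname{rank}(G^TS_bG)=q$. This rank constraint is the one used in [12]. Thus $g\le f$, and $g$ is the error after the best possible use of the span of the centroids. The exact algorithm corresponds to the partition into singletons and has error zero.

### 2.2 Formulas for the error

The Gram matrix $K=\bar A^T\bar A$ is positive definite on $\mathcal H$. Let $L$ be its inverse there. Scaling $A$ changes neither error, so we assume $I\preceq L\preceq\kappa I$. Conversely, every such $L$ arises from some $A\in\mathcal D_\kappa$: extend $L^{-1/2}$ by zero on $\mathbf 1$ and append zero rows. Define
$$B=PLY,\qquad D=P(L-I)P,$$
and regard $D$ as an operator on $\mathcal W$. For a positive definite operator $\Sigma$ on $\mathcal W$, write
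$$\Sigma_\pi^+=(Q_\pi\Sigma Q_\pi)^+ .$$

**Lemma 2.1** *For $A\in\mathcal D_\kappa$ and any sub-clustering $\pi$,*
$$q\,f(A,\pi)=\|(I+D)_\pi^+B\|_F^2,\qquad q\,g(A,\pi)=\operatorname{trace}\big(B^T((I+D)^2)_\pi^+B\big).$$

**Proof** Let $G$ be admissible in the definition of $g$. Write $G^TS_bG=O\Gamma O^T$, where $O$ has $q$ orthonormal columns and $\Gamma$ is positive definite. Replacing $G$ by $GO\Gamma^{-1/2}$ preserves $F_1$ and gives $G^TS_bG=I_q$. After a further orthogonal change of columns,
$$\bar A^TG=Y+R,\qquad F_1(G)=\|R\|_F^2,$$
where the columns of $R$ lie in $\mathcal W$.

Since $\bar A^T\mathcal C_\pi=K(\mathcal H\cap\mathcal N_\pi^\perp)$, such a matrix $R$ occurs if and only if $Q_\pi L(Y+R)=0$, that is,
$$Q_\pi(I+D)R=-Q_\pi B. \tag{2}$$
The minimum norm solution of (2) gives the formula for $g$. For $G_\pi$, condition (1) also requires the columns of $R$ to lie in $\mathcal N_\pi$. The only such solution is $R=-(I+D)^+_\pi B$. ∎

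The next lemma expresses what the condition number says about $B$ and $D$.

**Lemma 2.2** *Let $Q$ be the orthogonal projector onto a subspace $\mathcal U\subset\mathcal W$. Let $u_i$ be an orthonormal basis of $\mathcal U$ consisting of eigenvectors of $QDQ$, with eigenvalues $x_i\in[0,\tau]$. There are $\mu_i\ge0$ with $\sum_i\mu_i\le1$ such that*
$$\|B^Tu_i\|^2=q\,\mu_i\,x_i(\tau-x_i).$$

**Proof** Put $E=L-I$. Then $E^2\preceq\tau E$ and $Q+YY^T\preceq I$, so
$$(QDQ)^2+QBB^TQ=QE(Q+YY^T)EQ\preceq\tau\,QDQ .$$
Hence $B^Tu_i=0$ whenever $x_i\in\{0,\tau\}$, and we put $\mu_i=0$ for these indices. For the other indices, the rows $u_i^TB/\sqrt{x_i(\tau-x_i)}$ form a matrix with $q$ columns and spectral norm at most one. Its squared Frobenius norm is at most $q$. ∎

For $0\le x\le\tau$ and $0\le w\le1$, define
$$\psi(x,w)=\frac{wx(\tau-x)}{(1+wx)^2},\qquad \chi(x,w)=\frac{wx(\tau-x)}{1+w(2x+x^2)} .$$
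Differentiation gives
$$\partial_x\psi(x,w)=\frac{w(2+w\tau)(x^*(w)-x)}{(1+wx)^3},\qquad x^*(w)=\frac{\tau}{2+w\tau}. \tag{3}$$
Therefore
$$\Phi(w):=\max_x\psi(x,w)=\frac{w\tau^2}{4(1+w\tau)} . \tag{4}$$
The function $\Phi$ is increasing and is at most $\tau/4$.

## 3 Sub-clusters chosen by K-Means

The K-Means objective of $\pi$ is $\|\bar AQ_\pi\|_F^2=\operatorname{trace}(Q_\pi K)$. Minimizing it can produce the largest error possible for any sub-clustering.

**Theorem 3.1** *Every $A\in\mathcal D_\kappa$ and every $\pi$ satisfy*
$$f(A,\pi)\le\Phi(1)=\frac{(\kappa-1)^2}{4\kappa}.$$
*Conversely, let $\pi_0$ be any sub-clustering with $M\le n-k+1$ parts. There is an $A\in\mathcal D_\kappa$ for which $\pi_0$ is the unique minimizer of the K-Means objective among sub-clusterings with $M$ parts, and $f(A,\pi_0)=g(A,\pi_0)=\Phi(1)$.*

**Proof** Lemmas 2.1 and 2.2, with $\mathcal U=\mathcal N_\pi$, give
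$$f(A,\pi)=\sum_i\mu_i\psi(x_i,1)\le\Phi(1). \tag{5}$$

For the converse, note that $\dim\mathcal N_{\pi_0}=J\ge q$. Choose $Z=[z_1,\dots,z_q]$ with orthonormal columns in $\mathcal N_{\pi_0}$. With $x=x^*(1)$, put
$$p_i=\sqrt{\tau-x}\,y_i+\sqrt x\,z_i,\qquad L=I+\sum_ip_ip_i^T+\tau(Q_{\pi_0}-ZZ^T).$$
Then $(L-I)/\tau$ is an orthogonal projector. Hence $L$ defines a data set in $\mathcal D_\kappa$, and $K=I-(L-I)/\kappa$ on $\mathcal H$. Moreover,
$$D=xZZ^T+\tau(Q_{\pi_0}-ZZ^T),\qquad B=\sqrt{x(\tau-x)}\,Z .$$
If $|\pi|=M$, then
$$\operatorname{trace}(Q_\pi K)=J-\operatorname{trace}(Q_\pi D)/\kappa\ \ge\ J-\operatorname{trace}(D)/\kappa .$$
Equality holds exactly when $\mathcal N_\pi$ contains the range $\mathcal N_{\pi_0}$ of $D$, which means $\pi=\pi_0$. The columns of $B$ lie in $\mathcal N_{\pi_0}$ and satisfy $DB=xB$. Lemma 2.1 gives $f=g=\psi(x,1)=\Phi(1)$. ∎

Since $\pi_0$ is arbitrary, the theorem covers any prescribed division of the $M$ sub-clusters among the classes. Taking $M=k$ shows that $\Phi(1)$ is also the worst-case error with one centroid per class, provided $n\ge2k-1$.

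## 4 The best choice of sub-clusters

We now allow the sub-clustering to depend on all the data, with no limit on computation. Define
$$\mathcal E_{=}=\sup_{A\in\mathcal D_\kappa}\min_{|\pi|=M}f(A,\pi),\qquad
\mathcal E_{\le}=\sup_{A\in\mathcal D_\kappa}\min_{|\pi|\le M}f(A,\pi),$$
$$\mathcal E_{\rm span}=\sup_{A\in\mathcal D_\kappa}\min_{|\pi|\le M}g(A,\pi).$$
The first two must be distinguished, because refining a sub-clustering can increase $f$. The limiting values of the three quantities are introduced in Section 4.1. Upper bounds are proved in Section 4.2, the hard data sets are constructed in Section 4.3, and the two are combined in Section 4.4.

### 4.1 The limiting values

The value for $\mathcal E_=$ will be $\Phi(\beta)$. The value for $\mathcal E_{\rm span}$ will be
$$\Lambda(\beta):=\max_x\chi(x,\beta)=\frac{\beta\tau^2}{2\big(1+\beta\tau+\sqrt{1+\beta(\kappa^2-1)}\big)} . \tag{6}$$
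To verify (6), observe that the maximum $\lambda>0$ is attained inside $(0,\tau)$. The quadratic $\lambda(1+2\beta x+\beta x^2)-\beta x(\tau-x)$ then has a double root. Thus $\beta(\tau-2\lambda)^2=4\lambda(1+\lambda)$, whose only positive solution is (6).

The value for $\mathcal E_\le$ will be
$$V(\beta):=\sup_\mu\ \min_{\beta\le w\le1}\int\psi(x,w)\,d\mu(x), \tag{7}$$
where $\mu$ ranges over the probability measures on $[0,\tau]$. Taking $w=\beta$ shows that $V(\beta)\le\Phi(\beta)$. The following lemma evaluates $V$ whenever $\beta\ge1/4$ or $\kappa\le9$, and estimates it otherwise.

**Lemma 4.1**

1. *If $\tau\sqrt\beta(1-\sqrt\beta)\le2$, then $V(\beta)=\Phi(\beta)$.*
2. *If $\tau\sqrt\beta(1-\sqrt\beta)>2$ and $\beta\ge1/4$, then $V(\beta)=\dfrac{\tau\sqrt\beta-1}{(1+\sqrt\beta)^2}$.*
3. *If $\beta<1$, then $\dfrac{\tau-1/\beta}{4+\log(1/\beta)}\le V(\beta)\le\dfrac{\tau}{\log(1/\beta)}$.*

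**Proof** Write $\psi(x,w)=(\tau-x)\phi(wx)$, where $\phi(u)=u/(1+u)^2$. The function $\phi$ increases on $[0,1]$, and $\phi(u)=\phi(1/u)$. Put $x_0=\beta^{-1/2}$. If $0<x\le x_0$ and $\beta\le w\le1$, then $\beta x\le wx\le1/(\beta x)$, so $\phi(wx)\ge\phi(\beta x)$. A point mass in (7) therefore gives
$$V(\beta)\ge\psi(x,\beta)\qquad\text{for }0<x\le\min(x_0,\tau). \tag{8}$$
The hypothesis of part 1 says that $x^*(\beta)\le x_0$, so part 1 follows.

In part 2, we have $x^*(1)<x_0<x^*(\beta)$. The claimed value equals $\psi(x_0,\beta)=\psi(x_0,1)$, and it is a lower bound by (8). By (3), there is a $\lambda\in(0,1)$ for which
$$h(x)=\lambda\psi(x,\beta)+(1-\lambda)\psi(x,1)$$
satisfies $h'(x_0)=0$. Since $V(\beta)\le\max h$, it remains to show that $x_0$ maximizes $h$.

The derivative $h'$ is positive up to $x^*(1)$ and negative from $x^*(\beta)$ on. Between these points it has the sign of $\rho(x_0)-\rho(x)$, where
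$$\rho(x)=\frac{x-x^*(1)}{x^*(\beta)-x}\Big(\frac{1+\beta x}{1+x}\Big)^3 .$$
Using $(1+x)(1+\beta x)\ge(1+\sqrt\beta)^2x$ and $\beta\ge1/4$, we obtain
$$\frac{\rho'(x)}{\rho(x)}>\frac1x-\frac{3(1-\beta)}{(1+x)(1+\beta x)}\ge\frac1x\Big(1-\frac{3(1-\sqrt\beta)}{1+\sqrt\beta}\Big)\ge0 .$$
Thus $\rho$ is increasing, which proves part 2.

The upper bound in part 3 follows from
$$\int_\beta^1\psi(x,w)\frac{dw}w\le\tau\int_0^\infty\phi(u)\frac{du}u=\tau .$$
For the lower bound, we may assume $\tau>1/\beta$. Let $\nu$ be the measure $dx/x$ on $[1,1/\beta]$, together with an atom of mass 2 at each endpoint. Its total mass is $4+\log(1/\beta)$. For $\beta\le w\le1$ and $v=\beta/w$,
$$\int\phi(wx)\,d\nu(x)=1-\frac w{1+w}-\frac v{1+v}+2\phi(w)+2\phi(v)\ge1,$$
because $2\phi(u)\ge u/(1+u)$ on $[0,1]$. Normalize $\nu$, and use $\tau-x\ge\tau-1/\beta$ on its support. ∎

### 4.2 Sub-clustering by random forests

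Join two points by an edge if they lie in the same class. To the edge $\{i,j\}$, $i<j$, in class $l$, assign the vector $(e_i-e_j)/\sqrt{n_l}$. Let $U$ have these vectors as columns. Then $UU^T=P$.

Fix an operator $\Sigma\succeq I$ on $\mathcal W$. For a set $S$ of edges, let $U_S$ contain the corresponding columns, and put
$$\omega(S)=\det(U_S^T\Sigma U_S),\qquad\omega(\emptyset)=1 .$$
This weight is positive exactly when $S$ is a forest. The components of $S$, including isolated points, then form a sub-clustering $\pi(S)$ with $n-|S|$ parts. The columns of $U_S$ are a basis of $\mathcal N_{\pi(S)}$, so
$$\Sigma^+_{\pi(S)}=U_S(U_S^T\Sigma U_S)^{-1}U_S^T .$$

> **Algorithm 1: Random forest sub-clustering**
>
> The input is $\Sigma$, together with either a rate $w\in(0,1)$ or a size $M$.
>
> 1. Given $w$, draw $S$ with probability proportional to $(w/(1-w))^{|S|}\omega(S)$.
> 2. Given $M$ instead, draw $S$ among the sets of $J=n-M$ edges, with probability proportional to $\omega(S)$.
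> 3. Return $\pi=\pi(S)$.

These distributions are a determinantal point process and its fixed-size version [7]. The next lemma adapts the formula of [10] to them.

**Lemma 4.2** *Let $\Sigma=\sum_{i=1}^N\sigma_iu_iu_i^T$ be a spectral decomposition. The output of Algorithm 1 satisfies*
$$\mathbb E\,\Sigma_\pi^+=\sum_i\frac{w_i}{1+w_i(\sigma_i-1)}\,u_iu_i^T, \tag{9}$$
*with the following values $w_i$.*

1. *Given $w$, all $w_i$ equal $w$. In this case $|S|$ is distributed as a sum of $N$ independent Bernoulli variables, each with mean at least $w$.*
2. *Given $M$, all $w_i$ lie in $(0,\beta]$.*

**Proof** Expansion in principal minors and $UU^T=P$ give
$$\sum_St^{|S|}\omega(S)=\det(I+tU^T\Sigma U)=\det(I+t\Sigma). \tag{10}$$
Differentiate with respect to $\Sigma$. The terms that are not forests vanish identically, so
$$\sum_{S\text{ a forest}}t^{|S|}\omega(S)\,\Sigma^+_{\pi(S)}=\sum_it\prod_{j\ne i}(1+t\sigma_j)\,u_iu_i^T. \tag{11}$$
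For part 1, divide (11) by (10) at $t=w/(1-w)$. Equation (10) also gives
$$\mathbb E\,z^{|S|}=\prod_i\frac{1+zt\sigma_i}{1+t\sigma_i},$$
and $t\sigma_i/(1+t\sigma_i)\ge w$.

For part 2, fix $i$, and let $\alpha_r$ be the $r$th elementary symmetric function of the $N-1$ numbers $\sigma_j$, $j\ne i$. The coefficients of $t^J$ in (10) and (11) show that the coefficient of $u_iu_i^T$ in $\mathbb E\,\Sigma_\pi^+$ is
$$\frac{\alpha_{J-1}}{\sigma_i\alpha_{J-1}+\alpha_J}.$$
This is (9) with $w_i=\alpha_{J-1}/(\alpha_{J-1}+\alpha_J)$. A set of $J-1$ indices different from $i$ can be extended in $N-J$ ways, and every $\sigma_j\ge1$. Hence $J\alpha_J\ge(N-J)\alpha_{J-1}$, which gives $w_i\le J/N$. ∎

The error $f$ is quadratic in $\Sigma_\pi^+$, whereas (9) is a first moment. The following lemma bounds the former by means of the latter.

**Lemma 4.3** *Let $x_i,\mu_i$ be given by Lemma 2.2 with $\mathcal U=\mathcal W$. If Algorithm 1 is run with $\Sigma=I+D$, then*
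$$\mathbb E\,f(A,\pi)\le\sum_i\mu_i\,\psi(x_i,w_i).$$

**Proof** Put $R=\Sigma_\pi^+B$. Since $\Sigma_\pi^+\Sigma\,\Sigma_\pi^+=\Sigma_\pi^+$ and $I=\Sigma-D$,
$$\|R\|_F^2=\operatorname{trace}(B^T\Sigma_\pi^+B)-\|D^{1/2}R\|_F^2 .$$
Jensen's inequality gives $\mathbb E\|D^{1/2}R\|_F^2\ge\|D^{1/2}\,\mathbb ER\|_F^2$. By (9),
$$\mathbb E\|R\|_F^2\le\sum_i\|B^Tu_i\|^2\Big(\frac{w_i}{1+w_ix_i}-\frac{w_i^2x_i}{(1+w_ix_i)^2}\Big)=q\sum_i\mu_i\psi(x_i,w_i).\qquad∎$$

**Proposition 4.1** *For all class sizes, $\mathcal E_=\le\Phi(\beta)$ and $\mathcal E_{\rm span}\le\Lambda(\beta)$. If $J\ge9$, then also*
$$\mathcal E_\le\ \le\ \frac{1+2\sqrt{(\log J)/J}}{1-1/J}\;V(\beta).$$

**Proof** Fix $A\in\mathcal D_\kappa$. The first bound follows from Lemma 4.3 with size $M$, since $\psi(x_i,w_i)\le\Phi(w_i)\le\Phi(\beta)$.

For the second, run Algorithm 1 with size $M$ and $\Sigma=(I+D)^2$. Lemmas 2.1, 2.2 and 4.2 give $\mathbb E\,g=\sum_i\mu_i\chi(x_i,w_i)$. This is at most $\Lambda(\beta)$, because $\chi$ is nondecreasing in $w$.

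For the third, apply (7) to the measure with mass $\mu_i$ at $x_i$ and the remaining mass at zero. There is a $w_0\in[\beta,1]$ with $\sum_i\mu_i\psi(x_i,w_0)\le V(\beta)$. Put
$$\eta=2\sqrt{(\log J)/J}\le1,\qquad w=\min\{1,(1+\eta)w_0\}.$$
Since $\psi(x,w)/w$ is nonincreasing in $w$,
$$\sum_i\mu_i\psi(x_i,w)\le(1+\eta)V(\beta).$$
If $w=1$, the left side is the error with one centroid per class, by (5), and the bound follows.

Otherwise run Algorithm 1 with rate $w$ and $\Sigma=I+D$. Then $\mathbb Ef\le(1+\eta)V(\beta)$, and $|S|$ has mean $a\ge wN\ge(1+\eta)J$. The Chernoff bound gives
$$\Pr(|\pi|>M)=\Pr(|S|<J)\le e^{-(a-J)^2/(2a)}\le e^{-\eta^2J/4}=1/J .$$
Since $f\ge0$, conditioning on $|\pi|\le M$ increases its expectation by a factor of at most $1/(1-1/J)$. ∎

### 4.3 Data that are hard for every sub-clustering

We first find $q$ directions on which all the projectors $Q_\pi$ are close to multiples of the identity. We use the following concentration inequality [9, Theorem 5.17]. If $O$ is Haar distributed on $SO(N)$ and $h$ is $\ell$-Lipschitz in the Frobenius norm, then for $t>0$,
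$$\Pr\big(h(O)\ge\mathbb Eh(O)+t\big)\le\exp\big(-(N-2)t^2/(24\ell^2)\big). \tag{12}$$

**Lemma 4.4** *Let $n\ge3k$, $b\ge1$, and $\delta=25\sqrt{k/n+b/k}$. Given at most $2^{bn}$ orthogonal projectors on $\mathcal W$, there is a matrix $Z$ with $q$ orthonormal columns in $\mathcal W$ such that each of these projectors $Q$ satisfies*
$$\|Z^TQZ-wI_q\|_F\le\delta\sqrt q,\qquad w=\operatorname{rank}(Q)/N. \tag{13}$$

**Proof** Identify $\mathcal W$ with $R^N$, and let $Z$ consist of the first $q$ columns of $O$. Fix $Q$, and consider the matrix $O^T(Q-wI)O$. Its squared Frobenius norm is $Nw(1-w)\le N/4$. By symmetry, each off-diagonal entry has second moment at most $1/(4(N-1))\le1/(2N)$. Each diagonal entry has second moment $2w(1-w)/(N+2)\le1/(2N)$, which is the variance of $z^TQz$ for a uniform unit vector $z$.

The left side of (13) therefore has mean at most $q/\sqrt{2N}\le\sqrt q\sqrt{k/n}$. It is a 2-Lipschitz function of $O$. Apply (12) with $t=24\sqrt{qb/k}$. Since $N-2\ge n/3$ and $q\ge k/2$, the probability that (13) fails is at most $e^{-bn}$. A union bound completes the proof. ∎

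Given $Z=[z_1,\dots,z_q]$ and $X=\operatorname{diag}(x_1,\dots,x_q)$ with $0\le x_i\le\tau$, put
$$p_i=\sqrt{\tau-x_i}\,y_i+\sqrt{x_i}\,z_i,\qquad L=I+\sum_ip_ip_i^T. \tag{14}$$
The $p_i$ are orthogonal and have squared length $\tau$. Thus the eigenvalues of $L$ are 1 and $\kappa$, and (14) defines a data set $A\in\mathcal D_\kappa$. For it,
$$D=ZXZ^T,\qquad B=ZX^{1/2}(\tau I-X)^{1/2}.$$

**Lemma 4.5** *Let $A$ be defined by (14), and suppose that $Q=Q_\pi$ satisfies (13) with $w>0$. Then*
$$f(A,\pi)\ge\frac1q\sum_{i=1}^q\psi(x_i,w)-\frac{\tau\delta}{w}.$$
*If $X=xI$, then also $g(A,\pi)\ge(1-\delta/w)\,\chi(x,w)$.*

**Proof** Put
$$W=Z^TQZ,\qquad T=(I+X^{1/2}WX^{1/2})^{-1},\qquad T_0=(I+wX)^{-1}.$$
Substitution in (2) shows that its solution with columns in $\mathcal N_\pi$ is
$$R=-QZX^{1/2}T(\tau I-X)^{1/2}.$$
Consequently,
$$q\,f(A,\pi)=\operatorname{trace}\big((\tau I-X)(T-T^2)\big). \tag{15}$$
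With $T_0$ in place of $T$, the right side is $\sum_i\psi(x_i,w)$.

To compare the two expressions, let
$$\Delta=T_0^{1/2}X^{1/2}(W-wI)X^{1/2}T_0^{1/2}.$$
Since $XT_0\preceq I/w$, we have $\|\Delta\|_F\le\delta\sqrt q/w$. The matrix $I+\Delta=T_0^{1/2}T^{-1}T_0^{1/2}$ is positive definite, and $\Theta=T_0^{1/2}(I+\Delta)^{-1/2}$ satisfies
$$\Theta\Theta^T=T\preceq I,\qquad \Theta\Delta\Theta^T=T_0-T .$$
Hence $\|T-T_0\|_F\le\delta\sqrt q/w$.

Next, $T-T^2=\frac14I-(T-\frac12I)^2$, and both $T-\frac12I$ and $T_0-\frac12I$ have spectral norm at most $\frac12$. It follows that
$$\|(T-T^2)-(T_0-T_0^2)\|_F\le\|T-T_0\|_F .$$
Since $\|\tau I-X\|_F\le\tau\sqrt q$, the Cauchy–Schwarz inequality and (15) prove the first claim.

If $X=xI$, then $(I+D)^2=I+\xi ZZ^T$ with $\xi=2x+x^2$, and
$$((I+D)^2)^+_\pi Z=QZ(I+\xi W)^{-1}.$$
Lemma 2.1 gives $q\,g=\sum_j\chi(x,\lambda_j)$, where the $\lambda_j\in[0,1]$ are the eigenvalues of $W$. Now
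$$\chi(x,\lambda)\ge\chi(x,w)\min\{1,\lambda/w\}\ge\chi(x,w)\big(1-|\lambda-w|/w\big),$$
and $\sum_j|\lambda_j-w|\le\delta q$ by (13). This proves the second claim. ∎

### 4.4 The worst-case errors

The two constructions combine to give our main result.

**Theorem 4.1** *There is an absolute constant $C$ with the following property. Let $k\ge2$, $n\ge3k$, $k\le M<n$ and $\kappa>1$, and let the class sizes be arbitrary. Put*
$$\varepsilon=C\,\frac{\kappa-1}{\beta}\sqrt{\frac kn+\frac{\log M}{k}} .$$
*Then, with $\Phi$, $\Lambda$ and $V$ defined in (4), (6) and (7),*
$$\Phi(\beta)-\varepsilon\le\mathcal E_=\le\Phi(\beta),$$
$$V(\beta)-\varepsilon\le\mathcal E_\le\le V(\beta)+\varepsilon,$$
$$\Lambda(\beta)-\varepsilon\le\mathcal E_{\rm span}\le\Lambda(\beta).$$

**Proof** The first and third upper bounds are in Proposition 4.1. Since $V$ and $\mathcal E_\le$ are at most $\tau/4$, that proposition also gives
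$$\mathcal E_\le\le V(\beta)+O\big(\tau\sqrt{\log(2J)/J}\big)$$
for every $J\ge1$. Here $J\ge2\beta n/3$, so $\log(2J)/J=O(1/(\beta\sqrt n))$. On the other hand, $k/n+(\log M)/k\ge2\sqrt{(\log2)/n}$. This proves the second upper bound.

At most $M^n$ sub-clusterings have $|\pi|\le M$. Apply Lemma 4.4 to their projectors with $b=\log_2M$, and use the resulting $Z$ in (14). Each of these projectors has $w\in[\beta,1]$, and $w=\beta$ when $|\pi|=M$.

Taking $X=x^*(\beta)I$ in Lemma 4.5 gives $\mathcal E_=\ge\Phi(\beta)-\tau\delta/\beta$.

Next take $X=xI$, where $x$ maximizes $\chi(\cdot,\beta)$. Since $\chi$ is nondecreasing in $w$ and $g\ge0$, Lemma 4.5 gives
$$\mathcal E_{\rm span}\ge(1-\delta/\beta)\Lambda(\beta). \tag{16}$$
This suffices, because (6) shows that $\Lambda(\beta)\le\tau/2$.

Finally, let $\mu$ be a probability measure on $[0,\tau]$, and let
$$x_i=\min\{x:\mu([0,x])\ge i/q\},\qquad 1\le i\le q .$$
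The distribution functions of $\mu$ and of the empirical measure of the $x_i$ differ by at most $1/q$. By (3), the total variation of $\psi(\cdot,w)$ is $2\Phi(w)\le\tau/2$. Integration by parts gives, for every $w$,
$$\frac1q\sum_i\psi(x_i,w)\ge\int\psi(x,w)\,d\mu(x)-\frac\tau{2q}.$$
Use these $x_i$ in (14), apply Lemma 4.5, and take the supremum over $\mu$. We obtain
$$\mathcal E_\le\ge V(\beta)-\tau\delta/\beta-\tau/(2q).$$
The last two terms together are at most $\varepsilon$ for a suitable $C$. ∎

The lower bound uses only the number of available subspaces. It therefore extends to weighted centroids, overlapping sub-clusters and selected representatives, provided that their coefficients have short descriptions.

**Corollary 4.1** *Let $n\ge3k$ and $b\ge1$, and fix a list of at most $2^{bn}$ matrices $\Omega\in R^{n\times(M-k)}$. There is an $A\in\mathcal D_\kappa$ with the following property. For every $\Omega$ in the list, and every $G$ with columns in $\operatorname{range}(S_b)+\operatorname{range}(\bar A\Omega)$ and $\operatorname{rank}(G^TS_bG)=q$,*
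$$\frac{F_1(G)}q\ge\Big(1-\frac{25}\beta\sqrt{\frac kn+\frac bk}\Big)\Lambda(\beta).$$

**Proof** Let $\mathcal N=\mathcal W\cap\ker\Omega^T$. Its dimension is at least $J$, and the space allowed for the columns of $G$ is $\bar A(\mathcal H\cap\mathcal N^\perp)$. The statements about $g$ in Lemmas 2.1 and 4.5 use no property of $\mathcal N_\pi$ except that it is a subspace of $\mathcal W$. Apply Lemma 4.4 to the projectors onto these subspaces, and argue as for (16). ∎

### 4.5 The number of classes

The lower bounds of Theorem 4.1 are asymptotically sharp when $k$ is large compared with $\log M$. A standard covering argument shows that a condition of this kind is needed.

**Proposition 4.2** *If $M\ge2k\cdot3^{q}$, then*
$$\mathcal E_{\rm span}\le\mathcal E_\le\le\mathcal E_=\le\frac{9\tau^2n}{2M}\Big(\frac{2k}M\Big)^{2/q}.$$

**Proof** Only the last inequality needs proof. Lemmas 2.1 and 2.2 give
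$$q\,f(A,\pi)\le\|Q_\pi B\|_F^2,\qquad \|B\|_F^2\le q\tau^2/4 .$$
Put $r^2=2\|B\|_F^2/M$ and $\eta=3(2k/M)^{1/q}\le1$. At most $M/2$ rows of $B$ are longer than $r$. Make the corresponding points singletons.

The ball of radius $r$ in $R^q$ can be covered by at most $(3/\eta)^q=M/(2k)$ balls of radius $\eta r$. Assign each remaining row to a ball containing it, and group the points by class and ball. This gives at most $M$ parts. Since $\|Q_\pi B\|_F^2$ is the sum of squared distances of the rows from their group means, it is at most $n\eta^2r^2$. Refining to exactly $M$ parts does not increase it. ∎

**Remark 4.1** Fix $\kappa$, and let $M/n$ tend to a limit in $(0,1)$. If $k=o(\log n)$, all three worst-case errors tend to zero. If $\log n\ll k\ll n$, they tend to the positive values in Theorem 4.1. The transition thus occurs at a logarithmic number of classes.

## 5 Comparison between different uses of the sub-clusters

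Table 1 collects the results. The first two rows are exact under the conditions of Section 3. The last three hold up to $o(1)$ when $\kappa$ is fixed, $\beta$ is bounded away from zero, and $\log M\ll k\ll n$. The last column is obtained from these limiting values.

| Method | Worst-case error | Value at $\kappa=100$, $\beta=1/2$ | Ratio to $\Phi(1)$ as $\kappa\to\infty$ |
|---|---|---|---|
| One centroid per class | $\Phi(1)$ | 24.50 | 1 |
| $M$ optimal K-Means sub-clusters | $\Phi(1)$ | 24.50 | 1 |
| Best choice of exactly $M$ sub-clusters | $\Phi(\beta)$ | 24.26 | 1 |
| Best choice of at most $M$ sub-clusters | $V(\beta)$ | 23.68 | $4\sqrt\beta/(1+\sqrt\beta)^2$, if $\beta\ge1/4$ |
| Best $G$ in the span of at most $M$ centroids | $\Lambda(\beta)$ | 20.21 | $2\sqrt\beta/(1+\sqrt\beta)$ |

Table 1: Worst-case value of $F_1/(k-1)$ on $\mathcal D_\kappa$. The exact algorithm has value zero.

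In this asymptotic range, the formulas have three consequences.

1. Equation (6) gives $\Lambda(\beta)\ge\beta\,\Phi(1)$. Keeping a fraction of the points as centroids therefore lowers the worst-case error by at most that fraction. With $M=o(n)$, all five methods have the same limiting error.
2. Suppose that the number of centroids is half the number of points and that $\kappa$ is large. The best possible replacement for K-Means gains about 3 percent. Replacing the GSVD step as well gains about 17 percent.
3. By Lemma 4.1(3), for small $\beta$ and $\kappa\gg1/\beta$, the value $V(\beta)$ is about $\kappa/\log(1/\beta)$. To divide the worst-case error by a large factor $t$ through the choice of sub-clusters alone, uniformly in $\kappa$, the fraction of points eliminated must be exponentially small in $t$.

These statements concern the criterion $F_1$ in the worst case. They are not lower bounds on test misclassification or on running time. They are also consistent with the experiments of [12], which use particular data sets with few classes. Algorithm 1 uses the inverse Gram matrix, so it establishes what sub-clustering can achieve but is not a faster substitute for the exact algorithm.

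## 6 Conclusions

We have analyzed the sub-cluster approximation of generalized discriminant analysis on affinely independent data of bounded condition number. With at most $n-k+1$ optimal K-Means sub-clusters, its worst-case error equals that of the class centroids alone. Random forests give a smaller bound. For fixed $\kappa$, with $\beta$ bounded away from zero and $\log M\ll k\ll n$, our examples show that this bound is asymptotically optimal. They also give the limiting errors when fewer sub-clusters, or arbitrary transformations in the span of the centroids, are allowed. The limiting errors when $k$ is proportional to $\log n$, or to $n$, remain open.
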